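# A SHORT PROOF OF SHARP ADAPTATION BY BLOCK THRESHOLDING IN SEVERELY ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Cavalier, Golubev, Lepski, and Tsybakov showed that thresholding with running blocks is sharp adaptive when the singular values of the operator and the Fourier coefficients of the solution both decay exponentially. We give a short, self-contained proof of their upper and lower bounds. It rests on one inequality between a concave function and its chord, which also gives the asymptotics of the sharp constant in closed form.

*Key words and phrases:* ill-posed problem, block thresholding, adaptive estimation, Lagrange multiplier.

**1. Introduction.** In the singular basis of the operator, a linear inverse problem with Gaussian white noise becomes the sequence model

$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots, \tag{1}$$

with known $b_k\ne0$, noise level $0<\varepsilon<1$, and independent standard normal $\xi_k$. The risk of an estimator $\hat\theta$ is $R^\varepsilon(\hat\theta,\theta)=\mathbf E_\theta\|\hat\theta-\theta\|^2$, where $\|\cdot\|$ is the norm of $\ell^2$.

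This paper concerns the case where $b_k$ and the semi-axes of an ellipsoid containing $\theta$ both decay exponentially. Golubev and Khasminskii [4] treated a known ellipsoid. Tsybakov [12] found that not knowing it costs a logarithmic factor. The exact constant is due to Cavalier, Golubev, Lepski, and Tsybakov [2], who constructed an estimator attaining it (their Theorems 1 and 2) and proved that it cannot be improved (their Theorem 3). We know of no proof of these results other than theirs.

The constant is the value of an infinite linear program, which is left unsolved in [2]. The upper bound there cuts the risk into three frequency zones, rescales the middle one, replaces probabilities by deterministic indicators, and reaches the program through a chain of auxiliary extremal problems. The lower bound approximates the program by finite ones, and then uses a theorem of [11] and the minimax bound of [4].

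Here the program is solved first, in a few lines. Its dual solution bounds the energy of all the discarded coefficients at once, for each realization of the noise. Its primal solution has two nonzero coordinates and supplies the alternative for the lower bound. The rescaling, the auxiliary problems, the finite approximation, and both outside results are then unnecessary. The conclusions also become slightly stronger: the remainder in Theorem 1 is smaller, and Theorem 3 is no longer restricted to pure exponentials.

The tools are classical. Two-coordinate extremals for such programs go back to Ivanov and Korolyuk [6] (see [5] for the related concavity of the modulus of continuity). The use of a multiplier is standard in optimal recovery (Melkman and Micchelli [9]), whose connection with sharp adaptation was developed by Klemelä and Tsybakov [7]. The resulting weights have the form of Pinsker's [10]. Lemma 4 is a variant of the constrained risk inequality of Brown and Low [1] (see also [3]), with the likelihood ratio truncated as in [8] and [11]. From [2] we keep three ideas: one rejected block controls an interval of $N+1$ indices, an exponential moment handles the high frequencies, and the lower bound tests against $\theta=0$.

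**2. Setting of the problem.** Let $\rho,\alpha,L>0$ and $\gamma=\alpha+\rho$. Put

$$s_k=b_k^{-2}=r_ke^{\rho k},\qquad a_k=q_ke^{\alpha k},\qquad \Theta(\alpha,L)=\Big\{\theta:\ \sum_{k\ge1}a_k\theta_k^2\le L\Big\}. \tag{2}$$

Throughout the paper, as in [2], $r_k$ and $q_k$ are *subexponential*: they are positive and, for some $\mu\in(0,1]$,

$$r_{k+1}/r_k=1+O(k^{-\mu}),\qquad q_{k+1}/q_k=1+O(k^{-\mu}). \tag{3}$$

Summing the logarithms of these ratios gives, as $n\to\infty$,

$$s_{n+j}\sim e^{\rho j}s_n,\qquad a_{n+j}\sim e^{\alpha j}a_n\qquad\text{for } j=O(\log n), \tag{4}$$

$$\log s_n=\rho n+O(n^{1-\mu/2}),\qquad \log a_n=\alpha n+O(n^{1-\mu/2}). \tag{5}$$

In particular, $s_n$ and $a_n$ are eventually increasing and tend to infinity. Since $s_n/(s_{n+1}-s_n)\to1/(e^\rho-1)$, the Stolz–Cesàro rule gives

$$\sum_{k<n}s_k\sim\frac{s_n}{e^\rho-1}. \tag{6}$$

**3. The estimator and its optimality.** Given an integer $N\ge1$ and $\rho'>\rho$, the estimator of [2] is

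$$\theta_k^*=b_k^{-1}y_k\,\mathbf I\{\|y\|_k^2\ge2\varepsilon^2\rho'k\},\qquad \|y\|_k^2=\sum_{l\ge1:\ |l-k|\le N}y_l^2. \tag{7}$$

It involves neither $\alpha$ nor $L$. To describe its risk, set

$$v_k=2\rho\varepsilon^2ks_k,\qquad W=\min\{k\ge1:\ a_kv_k>L\},\qquad E^*=\frac{L}{a_Wv_W}, \tag{8}$$

$$A^*=\sup\Big\{\sum_{j\in\mathbf Z}e^{\rho j}x_j:\ \ x_j\ge0,\ \ \sum_{j\in\mathbf Z}x_j\le1,\ \ \sum_{j\in\mathbf Z}e^{\gamma j}x_j\le E^*\Big\}, \tag{9}$$

and $\psi_\varepsilon(\alpha,L)=A^*v_W$. These are the quantities $W^*$, $E^*$, $A^*$, $\psi_\varepsilon$ of [2, (19), (22)–(25)]. Denote the normalized maximal risk by

$$Q_\varepsilon(\hat\theta;\alpha,L)=\sup_{\theta\in\Theta(\alpha,L)}\frac{R^\varepsilon(\hat\theta,\theta)}{\psi_\varepsilon(\alpha,L)}.$$

**Theorem 1.** *Fix $N\ge1$ and $\rho'>\rho$. For all $\alpha,L>0$,*

$$\limsup_{\varepsilon\to0}Q_\varepsilon(\theta^*;\alpha,L)\le\frac{\rho'}{\rho}+Ce^{-\rho N}, \tag{10}$$

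*where $C$ depends only on $\alpha$ and $\rho$.*

This contains Theorem 1 of [2], where the remainder is $C\exp(-N\min(\alpha,\rho)/2)$. Slowly growing blocks remove the excess over 1.

**Theorem 2.** *Let $N=N_\varepsilon\to\infty$ with $N=o(\log\log(1/\varepsilon))$, and let $\rho'=\rho+1/N$. For all $\alpha,L>0$,*

$$\limsup_{\varepsilon\to0}Q_\varepsilon(\theta^*;\alpha,L)\le1 .$$

Theorem 2 of [2] is the case $N=1+\lfloor\sqrt{\log[\log(1/\varepsilon)\vee1]}\rfloor$. The last theorem says that any gain in the constant on one ellipsoid forces an incomparably larger loss on others.

**Theorem 3.** *Suppose that an estimator $\hat\theta$ satisfies, for some $\alpha_0,L_0>0$ and some $\beta$,*

$$\limsup_{\varepsilon\to0}Q_\varepsilon(\hat\theta;\alpha_0,L_0)<\beta<1. \tag{11}$$

*Put $\alpha'=(\alpha_0+\beta\rho)/(1-\beta)>\alpha_0$. Then, for all $\alpha>\alpha'$ and $L>0$,*

$$\lim_{\varepsilon\to0}Q_\varepsilon(\hat\theta;\alpha_0,L_0)\,Q_\varepsilon(\hat\theta;\alpha,L)=\infty. \tag{12}$$

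Theorem 3 of [2] is the case $r_k=q_k=1$.

*Remark 1.* By Theorem 2, Theorem 3 remains true if in (11) and (12) the risks are normalized by the maximal risk of the estimator of Theorem 2 instead of $\psi_\varepsilon$. This gives Corollary 1 of [2].

*Remark 2.* Lemma 1 below yields the closed form

$$\psi_\varepsilon(\alpha,L)\sim(1-\lambda)v_W+\lambda\frac{L}{a_W},\qquad\text{where}\quad\lambda=\frac{1-e^{-\rho}}{1-e^{-\gamma}}\in(0,1). \tag{13}$$

**4. Proofs.** Below, $\varepsilon$ is small enough, $\lambda$ is given by (13), and $b\theta$ is the sequence $(b_k\theta_k)$. The symbols $o$, $O$, $\sim$ refer to $\varepsilon\to0$. They are uniform in $\theta\in\Theta(\alpha,L)$ and may depend on the parameters that are held fixed.

Since $v_k\to0$ for each fixed $k$, we have $W\to\infty$. By definition, $a_{W-1}v_{W-1}\le L<a_Wv_W$. Hence (4) and (5) give

$$e^{-\gamma}+o(1)\le E^*<1,\qquad W\sim\frac2\gamma\log\frac1\varepsilon,\qquad v_W=\varepsilon^{2\alpha/\gamma+o(1)}. \tag{14}$$

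**4.1. Proof of Theorems 1 and 2.** The concave function $u^{\rho/\gamma}$ meets the line $1-\lambda+\lambda u$ at $u=e^{-\gamma}$ and $u=1$. It therefore lies below the line outside $(e^{-\gamma},1)$. Taking $u=e^{\gamma j}$, we obtain the key inequality

$$e^{\rho j}\le1-\lambda+\lambda e^{\gamma j}\quad\text{for all } j\in\mathbf Z,\qquad\text{with equality for } j=-1,0. \tag{15}$$

**Lemma 1.** *We have $A^*=1-\lambda+\lambda E^*+o(1)$. Moreover, there is $\theta^\circ\in\Theta(\alpha,L)$, supported on $\{W-1,W\}$, such that*

$$\|\theta^\circ\|^2\sim\psi_\varepsilon(\alpha,L),\qquad\|b\theta^\circ\|^2\le2\rho\varepsilon^2W.$$

*Proof.* Multiplying (15) by $x_j$ and summing gives $A^*\le1-\lambda+\lambda E^*$.

For the converse, choose $p\in[0,1]$ with $L=p\,a_{W-1}v_{W-1}+(1-p)\,a_Wv_W$. By (4), and then by the equality cases of (15),

$$pe^{-\gamma}+1-p=E^*+o(1),\qquad pe^{-\rho}+1-p=1-\lambda+\lambda E^*+o(1).$$

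Take $x_{-1}=p$, $x_0=1-p$, and all other $x_j=0$. By the first relation, this sequence becomes feasible in (9) after multiplication by a factor $1-o(1)$. The second relation then proves the formula for $A^*$.

Finally, put $\theta^\circ_{W-1}=\sqrt{p\,v_{W-1}}$ and $\theta^\circ_W=\sqrt{(1-p)v_W}$. Then $\sum a_k(\theta_k^\circ)^2=L$ and $\|b\theta^\circ\|^2=2\rho\varepsilon^2(W-p)$, while $\|\theta^\circ\|^2\sim(pe^{-\rho}+1-p)v_W\sim A^*v_W$. ∎

By (14), the parameters of both Theorem 1 and Theorem 2 satisfy

$$N=o(\log W),\qquad \rho+1/\log W\le\rho'=O(1). \tag{16}$$

Write $t=\rho'/\rho$, and let $D=\{k:\|y\|_k^2<2\varepsilon^2\rho'k\}$ be the random set of discarded indices. Then $R^\varepsilon(\theta^*,\theta)=B+V$, where

$$B=\mathbf E_\theta\sum_{k\in D}\theta_k^2,\qquad V=\varepsilon^2\sum_{k\ge1}s_k\,\mathbf E_\theta\,\xi_k^2\,\mathbf I\{k\notin D\}. \tag{17}$$

In the next lemma the main case is $m=0$. Other values serve only to make $C$ in (10) independent of $\rho'$.

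**Lemma 2.** *There is $C_0=C_0(\alpha,\rho)$ such that, under (16), for every fixed integer $m\ge0$,*

$$B/v_W\le\lambda e^{\alpha m}E^*+te^{-\rho m}\big(1-\lambda+C_0e^{-\rho N}\big)+o(1). \tag{18}$$

*Proof.* Fix an integer $J=J(\alpha,\rho)\ge1$ with $\lambda e^{\alpha J}>1$ and $e^{-\rho J}\le1-\lambda$. Put $n=W-m$ and $K=n+J$.

Let $U\subset[1,K]$ be an interval of at most $N+1$ integers, and let $\|\cdot\|_U$ be the Euclidean norm over $U$. If $U$ contains some $k\in D$, then the block centered at $k$ covers $U$, so that

$$\|b\theta\|_U\le\|y\|_k+\varepsilon\|\xi\|_U\le\varepsilon\big(\sqrt{2\rho'K}+\|\xi\|_U\big).$$

Otherwise $U\cap D$ is empty. By Minkowski's inequality,

$$\mathbf E_\theta\sum_{k\in U\cap D}b_k^2\theta_k^2\le T:=\varepsilon^2\big(\sqrt{2\rho'K}+\sqrt{N+1}\big)^2\sim2\rho'\varepsilon^2W. \tag{19}$$

Now introduce the weights $g_k=s_k(1-\lambda a_k/a_n)_+\le s_k$. Since $1\le\lambda a_k/a_n+g_kb_k^2$ for all $k$,

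$$\sum_{k\in D}\theta_k^2\le\frac{\lambda L}{a_n}+\sum_{k\in D}g_kb_k^2\theta_k^2. \tag{20}$$

By (4) and the choice of $J$, we have $g_k=0$ for $k>K$, and

$$\max_kg_k\le(1-\lambda+o(1))\,s_n .$$

Indeed, for $|j|\le J$ the ratio $g_{n+j}/s_n$ tends to $(e^{\rho j}-\lambda e^{\gamma j})_+$, which is at most $1-\lambda$ by (15). For $k<n-J$ we have $g_k\le s_{n-J}\sim e^{-\rho J}s_n$.

Take expectations in (20), and apply (19) to $U=[K-N,K]$ and to each single index $k<K-N$. By (6) and (4), with $C_0=e^{\rho J}/(e^\rho-1)$,

$$B\le\frac{\lambda L}{a_n}+T\Big(\max_kg_k+\sum_{k<K-N}s_k\Big)\le\frac{\lambda L}{a_n}+Ts_n\big(1-\lambda+C_0e^{-\rho N}+o(1)\big).$$

This is (18), because $L/a_n\sim e^{\alpha m}E^*v_W$ and $Ts_n\sim te^{-\rho m}v_W$. ∎

**Lemma 3.** *Under (16), $V=o(v_W)$.*

*Proof.* Let $M=\lfloor\gamma^{-1}\log W\rfloor$. For $k\le W+M+N$, drop the indicator in (17). By (6) and (4), these terms contribute

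$$O\big(\varepsilon^2s_We^{\rho(M+N)}\big)=\varepsilon^2s_W\,O\big(W^{\rho/\gamma+o(1)}\big)=o(v_W),$$

since $\rho<\gamma$.

For $k>W+M+N$, the block centered at $k$ lies to the right of $W+M$. Using $L<a_Wv_W$ and (4), we get

$$\|b\theta\|_k^2\le\frac{L}{a_{W+M}\,s_{W+M}}=O(\varepsilon^2We^{-\gamma M})=O(\varepsilon^2).$$

Thus $k\notin D$ forces $\|\xi\|_k\ge\sqrt{2\rho'k}-O(1)$, and so $\|\xi\|_k^2\ge z_k:=2\rho'k-c\sqrt k$, with $c$ independent of $k$, $\varepsilon$, $\theta$.

For $h=(1-1/k)/2$ we have $\mathbf Ee^{h\xi_1^2}=k^{1/2}$ and $\mathbf E\xi_1^2e^{h\xi_1^2}=k^{3/2}$. Consequently,

$$s_k\,\mathbf E_\theta\,\xi_k^2\,\mathbf I\{k\notin D\}\le s_k\,\mathbf E\,\xi_k^2e^{h(\|\xi\|_k^2-z_k)}=s_k\,k^{N+3/2}e^{-hz_k}\le\exp\Big(-\frac{k}{\log k}+c'k^{1-\mu/2}\Big),$$

with $c'$ also independent of $k$, $\varepsilon$, $\theta$. The last step uses (5) and the bounds $N\le\log k$ and $\rho'-\rho\ge1/\log k$, which follow from (16) because $k>W$. The right-hand side is summable over $k\ge2$, so these terms contribute $O(\varepsilon^2)=o(v_W)$. ∎

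*Proof of Theorem 1.* Put $\delta=C_0e^{-\rho N}$. If $\delta\le\lambda e^{-\gamma}$, use (18) with $m=0$. By Lemma 1 and (14),

$$\lambda E^*+t(1-\lambda+\delta)=t(1-\lambda+\lambda E^*)+\delta-(t-1)(\lambda E^*-\delta)\le tA^*+\delta+o(1).$$

If $\delta>\lambda e^{-\gamma}$, use (18) with $m=m_0$, where $m_0=m_0(\alpha,\rho)$ satisfies $e^{-\rho m_0}(1+C_0)\le1-\lambda$. The first term of (18) is then at most $e^{\alpha m_0+\gamma}\delta$, and the second is at most $t(1-\lambda)\le tA^*+o(1)$.

In both cases, adding the bound of Lemma 3 gives

$$R^\varepsilon(\theta^*,\theta)/v_W\le tA^*+e^{\alpha m_0+\gamma}\delta+o(1).$$

Dividing by $A^*\ge1-\lambda+o(1)$ proves (10) with $C=C_0e^{\alpha m_0+\gamma}/(1-\lambda)$. ∎

*Proof of Theorem 2.* Here $t\to1$ and $N\to\infty$. Lemmas 1–3, with $m=0$, give

$$R^\varepsilon(\theta^*,\theta)/v_W\le1-\lambda+\lambda E^*+o(1)=A^*(1+o(1)).\qquad∎$$

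**4.2. Proof of Theorem 3.** Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** *Let $\theta\ne0$ have finite support, and put $d=\|b\theta\|/\varepsilon$. For every estimator $\hat\theta$ and every real $u$,*

$$\sqrt{\Phi(u)}\,\|\theta\|\le\sqrt{R^\varepsilon(\hat\theta,\theta)}+\sqrt{e^{d^2/2+ud}\,R^\varepsilon(\hat\theta,0)}. \tag{21}$$

*Proof.* Under $\mathbf P_\theta$, the variable $\log(d\mathbf P_\theta/d\mathbf P_0)$ is normal with mean $d^2/2$ and variance $d^2$. Hence the event $H=\{d\mathbf P_\theta/d\mathbf P_0\le e^{d^2/2+ud}\}$ has $\mathbf P_\theta(H)=\Phi(u)$. Take $L_2(\mathbf P_\theta)$-norms in

$$\|\theta\|\,\mathbf I_H\le\|\hat\theta-\theta\|+\|\hat\theta\|\,\mathbf I_H,$$

and note that $\mathbf E_\theta\|\hat\theta\|^2\mathbf I_H\le e^{d^2/2+ud}\,\mathbf E_0\|\hat\theta\|^2$. ∎

*Proof of Theorem 3.* Let $W$ and $\theta^\circ$ correspond to $(\alpha_0,L_0)$, and write $\psi_0=\psi_\varepsilon(\alpha_0,L_0)$. The segment from $0$ to $\theta^\circ$ lies in $\Theta(\alpha_0,L_0)$. We apply (21) at two of its points, one for each factor in (12).

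First take $\theta=\theta^\circ/\sqrt W$ and $u=0$. Then $d^2\le2\rho$, so

$$\frac{\|\theta^\circ\|}{\sqrt{2W}}\le(1+e^{\rho/2})\sqrt{\psi_0\,Q_\varepsilon(\hat\theta;\alpha_0,L_0)}.$$

Since $\|\theta^\circ\|^2\sim\psi_0$, there is $c_1>0$ such that

$$Q_\varepsilon(\hat\theta;\alpha_0,L_0)\ge c_1/W=\varepsilon^{o(1)}. \tag{22}$$

Next take $\theta=\sqrt\beta\,\theta^\circ$, so that $d^2\le2\beta\rho W$. Fix $u>0$ so large that $\beta\Phi(u)$ exceeds the upper limit in (11). Then $\sqrt{\Phi(u)}\,\|\theta\|-\sqrt{R^\varepsilon(\hat\theta,\theta)}\ge\sqrt{c_2\psi_0}$ for some $c_2>0$. By (21), (14), and Lemma 1,

$$R^\varepsilon(\hat\theta,0)\ge c_2\psi_0\exp\big(-\beta\rho W-u\sqrt{2\rho W}\big)=\varepsilon^{2(\alpha_0+\beta\rho)/(\alpha_0+\rho)+o(1)}=\varepsilon^{2\alpha'/(\alpha'+\rho)+o(1)}. \tag{23}$$

Every ellipsoid $\Theta(\alpha,L)$ contains $0$, and $\psi_\varepsilon(\alpha,L)=\varepsilon^{2\alpha/(\alpha+\rho)+o(1)}$ by (14) and Lemma 1. By (22) and (23), the product in (12) is therefore at least $\varepsilon^{-\kappa+o(1)}$, where

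$$\kappa=\frac{2\alpha}{\alpha+\rho}-\frac{2\alpha'}{\alpha'+\rho}.$$

Since $\kappa>0$ for $\alpha>\alpha'$, the product tends to infinity. ∎

## REFERENCES

1. *Brown L. D., Low M. G.* A constrained risk inequality with applications to nonparametric functional estimation. — Ann. Statist., 1996, v. 24, № 6, p. 2524–2535.
2. *Cavalier L., Golubev Y., Lepski O., Tsybakov A.* Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. — Teor. Veroyatnost. i Primenen., 2003, v. 48, № 3, p. 534–556; Theory Probab. Appl., 2004, v. 48, № 3, p. 426–446.
3. *Duchi J. C., Ruan F.* A constrained risk inequality for general losses. — arXiv:1804.08116, 2018.
4. *Golubev G. K., Khasminskii R. Z.* A statistical approach to the Cauchy problem for the Laplace equation. — State of the Art in Probability and Statistics. IMS Lecture Notes Monogr. Ser., v. 36, p. 419–433.
5. *Hofmann B., Mathé P.* A note on the modulus of continuity for ill-posed problems in Hilbert space. — Trudy Inst. Mat. i Mekh. UrO RAN, 2012, v. 18, № 1, p. 34–41.
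6. *Ivanov V. K., Korolyuk T. I.* Error estimates for solutions of incorrectly posed linear problems. — USSR Comput. Math. Math. Phys., 1969, v. 9, № 1, p. 35–49.
7. *Klemelä J., Tsybakov A. B.* Sharp adaptive estimation of linear functionals. — Ann. Statist., 2001, v. 29, № 6, p. 1567–1600.
8. *Lepski O. V.* On a problem of adaptive estimation in Gaussian white noise. — Teor. Veroyatnost. i Primenen., 1990, v. 35, № 3, p. 459–470.
9. *Melkman A. A., Micchelli C. A.* Optimal estimation of linear operators in Hilbert spaces from inaccurate data. — SIAM J. Numer. Anal., 1979, v. 16, p. 87–105.
10. *Pinsker M. S.* Optimal filtering of square-integrable signals in Gaussian noise. — Problems Inform. Transmission, 1980, v. 16, № 2, p. 120–133.
11. *Tsybakov A. B.* Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. — Ann. Statist., 1998, v. 26, p. 2420–2469.
12. *Tsybakov A. B.* On the best rate of adaptive estimation in some inverse problems. — C. R. Acad. Sci. Paris, Sér. I, 2000, v. 330, p. 835–840.
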